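# SCORE ESTIMATION NOISE SMOOTHS DIFFUSION MODELS WITH A CAUCHY KERNEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a score function is fit to noisy denoising targets, what shape does the resulting smoothing have? Is it Gaussian, as existing theory assumes? We answer these questions for estimators that are linear in $F$ features and are fit separately at each time step, using $N$ samples in total and a step size $\Delta t$. In the previously proposed limit $N\Delta t=c$, we prove that the sampler converges to a stochastic differential equation driven by Cauchy jumps, with no Gaussian part. All of its noise comes from the time steps that receive exactly $F$ samples. For smooth data and large $c$, we then identify the smoothing kernel in every regime. Its width is always of order $c^{-1/2}$, but its shape depends on $N\Delta t^2$. As this quantity tends to infinity, we recover the conjectured Gaussian "V kernel", with its covariance multiplied by $\pi^2/6$. As it tends to zero, we obtain a Cauchy kernel with an explicit data-dependent bandwidth. The results hold for affine features, and for generic nonlinear features in dimension at least two.

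## 1 INTRODUCTION

Diffusion models (Song et al., 2021) are trained by denoising score matching (DSM; Vincent, 2011), whose targets at small times are almost pure noise. Some of this noise survives training and displaces the generated samples. What is the law of that displacement?

The paper *High variance score function estimates help diffusion models generalize* (henceforth HV) proposes an answer. It takes $N\to\infty$ and $\Delta t\to0$ with $N\Delta t=c$ fixed, and truncates a path integral at second order. When different times are learned independently, it concludes that the optimal output is convolved with a Gaussian, whose covariance it calls the V kernel. Vastola (2025) develops this Gaussian theory for larger models. Bertrand et al. (2025) give evidence that target noise is not what drives generalization in image models. This debate concerns the size of the effect. To our knowledge, its shape has not been questioned.

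A Gaussian shape seems safe, because the sampler adds up many independent errors. But if $N\Delta t$ is fixed, each time step receives only a few samples, and some steps land exactly on the interpolation threshold of least squares. Interpolation peaks in the DSM loss are known (George et al., 2025; Urfin et al., 2026). So are heavy tails for inverses of Gaussian matrices (Edelman, 1988; Sankar et al., 2006) and for the risk of high-dimensional interpolators (Zhu & Lu, 2026). For general nonlinear features, the closest results we know are lower bounds on the mean squared error (Holzmüller, 2021; Mourtada, 2022). These do not determine the law of a sum of fits.

In this paper, we compute that law and follow it through the sampler. For smooth data, HV turns out to be right about the scale of the smoothing, its origin at small times, and its reliance on noisy targets. In HV's own limit, however, the kernel is Cauchy. Heavy-tailed noise has been put into diffusion models by design (Yoon et al., 2023). Here it arises from Gaussian targets and a deterministic sampler.

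## 2 MATHEMATICAL FORMULATION

**Data and forward process.** Let $x_0=\mu+\Sigma^{1/2}z\in\mathbb R^D$, where $\mu$ is a bounded random vector and $z$ is an independent standard normal vector. We treat *smooth* data ($\Sigma\succ0$), such as a Gaussian mixture, and *raw* data ($\Sigma=0$), such as a finite training set. Given smooth $\beta_t\ge0$ and $g_t>0$ on $[0,T]$, put

$$x_t=\alpha_tx_0+\sigma_t\epsilon,\qquad \alpha_t=e^{-\int_0^t\beta_s\,ds},\qquad \sigma_t^2=\alpha_t^2\int_0^t g_s^2\alpha_s^{-2}\,ds, \tag{1}$$

with $\epsilon$ standard normal. Then $\sigma_t^2\sim g_0^2t$ as $t\to0$. Let $p_t$ be the density of $x_t$.

**Features.** The features $\phi=(\phi_1,\dots,\phi_F)^T$ are real analytic and linearly independent on $\mathbb R^D$, with bounded first and second derivatives. We take $F\ge2$ and count the constant $\phi_1=1$ as a feature. For inputs $\mathbf x=(x_1,\dots,x_n)$, let $A$ be the $n\times F$ matrix with rows $\phi(x_i)^T$. By analyticity, it has full rank almost everywhere.

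**Learning each time separately.** Draw $n$ independent copies $(x_i,\epsilon_i)$ of $(x_t,\epsilon)$, and let the label matrix $L$ have rows $-\epsilon_i^T$. The minimum-norm DSM fit is

$$W_{n,t}=(A^+L)^T,\qquad \hat s(x,t)=W_{n,t}\,\phi(x)/\sigma_t, \tag{2}$$

where $A^+$ is the pseudoinverse and $W_{0,t}=0$. The *naive* objective uses the labels $\sigma_t\nabla\log p_t(x_i)$ instead. Integration by parts shows that both have the population optimum

$$W_*(t)=-\sigma_t\,\mathbb E[\nabla\phi(x_t)^T]\,K_t^{-1},\qquad K_t=\mathbb E[\phi(x_t)\phi(x_t)^T].$$

**Time sampling.** Let $\lambda$ be a continuous density on $[0,T]$ that is positive for $t>0$. For raw data, assume also that $\lambda(t)=O(t)$. The standard choice is $\lambda_*(t)=\sigma_t^2/Z_\sigma$, where $Z_\sigma=\int_0^T\sigma_t^2\,dt$. Put $c=N\Delta t$. The grid time $t_k=k\Delta t$ receives

$$n_k\sim\mathrm{Poisson}(m_k),\qquad m_k=c\,\lambda(t_k),\qquad 1\le k\le T/\Delta t,$$

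samples, independently over $k$. The total is then about $N$, and the fits $W_k=W_{n_k,t_k}$ are independent. Write $P_n(m)=e^{-m}m^n/n!$.

**Sampling.** Starting from a fixed point at time $T$, Euler integration of the probability flow ODE reads

$$x_{k-1}=x_k+\beta_{t_k}\Delta t\,x_k+h_kW_k\phi(x_k),\qquad h_k=\rho_{t_k}\Delta t,\quad \rho_t=\frac{g_t^2}{2\sigma_t}. \tag{3}$$

Call the output $\hat x$. Its law is the training-averaged distribution that HV denotes by $\mathbb E[q(x_0|x_T,\theta)]$.

## 3 INTERPOLATION AND HEAVY TAILS: INTUITION

This section is heuristic. Eq. 3 adds about $1/\Delta t$ independent errors, with weights of order $\Delta t$. Integrable errors average out, however large their variance. Cauchy errors do not, since an average of independent Cauchy variables is again Cauchy.

Least squares produces such errors when $n=F$. Cramer's rule gives $W^T=\operatorname{adj}(A)L/J$, where $J=\det A$. If $J$ crosses zero with nonzero gradient, then $1/J$ has a symmetric tail of order $1/r$. When $n\ne F$, losing rank generically takes at least two coincidences, and the fit is integrable.

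Under $\lambda_*$, the steps with about $F$ samples have $\sigma_t^2\approx FZ_\sigma/c$, which suggests a displacement of order $c^{-1/2}$. The expected number of samples at the final step is asymptotic to

$$\gamma:=g_0^2N\Delta t^2/Z_\sigma. \tag{4}$$

If $\gamma$ is large, every step is well sampled. If $\gamma$ is small, about $1/\gamma$ steps sit at the threshold. Holding $N\Delta t$ fixed forces $\gamma\to0$.

## 4 MAIN THEORETICAL RESULTS

We need to exclude features for which $J$ vanishes too degenerately. On any level set of $J$, let $\nu$ be surface measure divided by $|\nabla J|$. Define

$$\mathcal S=\{J=0,\ \nabla J\ne0\},\qquad \mathcal B=\{J\neq0,\ |\nabla J|\le2|J|^{1/8}\}.$$

Let $w_\ell$ be the density of $\mu+\ell z$. Put $R_n(\ell)=\int\|A^+\|\,w_\ell^{\otimes n}\,d\mathbf x$ for $n\ne F$, and

$$R_F(\ell)=\int_{\mathcal B}\|A^{-1}\|\,w_\ell^{\otimes F}\,d\mathbf x+\int_{\mathcal S}\|\operatorname{adj}A\|\,w_\ell^{\otimes F}\,d\nu.$$

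We call the features **regular** if $\ell^{2n}R_n(\ell)$ is bounded on every interval $(0,\ell_0]$, for $1\le n\le F+1$. We assume this throughout. Proposition 3 shows that it is the typical case.

For a $D\times F$ matrix $U$, define the seminorm

$$\|U\|_t=\pi\int_{\mathcal S}\mathbb E\Big[\big|\langle U,(\operatorname{adj}(A)L)^T\rangle\big|\ \Big|\ \mathbf x\Big]\,p_t^{\otimes F}\,d\nu, \tag{5}$$

where the conditional law of the labels is given by Bayes' rule.

**Theorem 1 (At fixed $N\Delta t$, the effective noise is Cauchy)** *Let the data be smooth or raw, and let $\Delta t\to0$ with $c\in(0,\infty)$ fixed. In the reversed time $\tau=T-t$, the path of Eq. 3 converges in law, in the Skorokhod topology, to the solution of*

$$dX_\tau=\beta_{T-\tau}X_\tau\,d\tau+d\Xi_\tau\,\phi(X_{\tau-}), \tag{6}$$

*and $\hat x\Rightarrow X_T$. The matrix-valued process $\Xi$ has independent increments, and*

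$$\log\mathbb E\,e^{i\langle U,\Xi_\tau\rangle}=\int_{T-\tau}^T\rho_t\Big[i\langle U,B_t\rangle-P_F\big(c\lambda(t)\big)\,\|U\|_t\Big]dt. \tag{7}$$

*Here $B_t=\sum_nP_n(c\lambda(t))B_{n,t}$ is bounded, $B_{n,t}=\mathbb EW_{n,t}$ for $n\ne F$, and $B_{F,t}=\lim_{h\downarrow0}h^{-1}\mathbb E\sin(hW_{F,t})$ entrywise.*

See Appendix B for the proof. The noise in Eq. 7 is symmetric and 1-stable, and its intensity is proportional to the probability of receiving exactly $F$ samples. Denote its total size by

$$\mathcal N_c(U)=\int_0^T\rho_t\,P_F\big(c\lambda(t)\big)\,\|U\|_t\,dt.$$

**Corollary 1.1 (The learned distribution has no mean)** *Unless $x_0$ is deterministic, $\liminf_{r\to\infty}r\,\mathbb P(|X_T|>r)>0$ for every $c$.*

**Corollary 1.2 (Undersampled small times supply the noise)** *Let the data be smooth. If $\lambda(0)>0$, then $\mathcal N_c(U)$ decays exponentially in $c$. If $\lambda(t)\sim\lambda_0t^r$ at zero, with $\lambda_0,r>0$, then*

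$$\lim_{c\to\infty}(c\lambda_0)^{1/(2r)}\mathcal N_c(U)=g_0\,\frac{\Gamma(F+\frac1{2r})}{2r\,F!}\,\|U\|_0.$$

We next identify the kernel. Let $\hat y$ be the output of Eq. 3 with the optimal weights $W_*(t_k)$, and let $y=\lim_{\Delta t\to0}\hat y$. Put

$$\eta=\sqrt{Z_\sigma/(4c)},\qquad v(y)=\phi(y)^TK_0^{-1}\phi(y).$$

The V kernel, as normalized in Eqs. 22–23 of HV, is $\eta^2v(y)I$.

**Theorem 2 ($N\Delta t^2$ determines the shape of the kernel)** *Let the data be smooth and $\lambda=\lambda_*$. Suppose that $\Delta t\to0$, $c\to\infty$, and $\gamma\to\gamma_\infty\in[0,\infty]$. Then $(\hat x-\hat y)/\eta$ converges in law, with the following limit.*

*(i) If $\gamma_\infty=\infty$, the limit is Gaussian with mean zero and covariance $\frac{\pi^2}{6}v(y)I$.*

*(ii) If $0<\gamma_\infty<\infty$, the limit is $\sum_{k\ge1}\sqrt{\gamma_\infty/k}\;\widetilde W_k\phi(y)$. The $\widetilde W_k$ are independent fits to $\mathrm{Poisson}(\gamma_\infty k)$ inputs from $p_0$, with independent standard normal labels.*

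*(iii) If $\gamma_\infty=0$, the limit is isotropic Cauchy, with characteristic function $e^{-b(y)|u|}$, where*

$$b(y)=\sqrt{2\pi}\;\frac{\Gamma(F+\frac12)}{F!}\int_{\mathcal S}\big|\operatorname{adj}(A)^T\phi(y)\big|\;p_0^{\otimes F}\,d\nu\ \in(0,\infty). \tag{8}$$

*The limit in (iii) is also that of $(X_T-y)/\eta$ as $c\to\infty$, with $X_T$ as in Theorem 1.*

See Appendix C for the proof. The last sentence covers the regime $N\Delta t=c\gg1$ of HV. There, to leading order, each optimal output $y$ is spread according to the density

$$\frac{\Gamma(\frac{D+1}2)}{\pi^{(D+1)/2}}\;\frac{\eta\,b(y)}{\big(\eta^2b(y)^2+|x-y|^2\big)^{(D+1)/2}}.$$

**Corollary 2.1 (The kernel needs noisy targets and threshold steps)** *Under the naive objective, $(\hat x-\hat y)/\eta\to0$ in probability in all three regimes. In regime (iii), the same holds for DSM if $W_k$ is replaced by zero whenever $n_k=F$.*

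### 4.1 SPECIAL CASES

Let $\psi$ list the functions $\cos(k\cdot x)$ and $\sin(k\cdot x)$ with $k\in\mathbb Z^D$ and $|k|_1\le F$.

**Proposition 3 (Affine and generic features are regular)** *Fix the law of $\mu$.*

*(a) The affine features $\phi(x)=(1,x)$ are regular in every dimension.*

*(b) Let $D\ge2$, and let $\phi$ be any features as in Section 2. Then the features $1$ and $\phi_j+\theta_j\cdot\psi$, $2\le j\le F$, are regular for Lebesgue-almost every $(\theta_2,\dots,\theta_F)$.*

See Appendix D for the proof. Part (b) is genericity in the sense of Hunt et al. (1992). After an arbitrarily small random perturbation, made once and then held fixed, any feature set satisfies both theorems.

The restriction $D\ge2$ is needed. Let $D=1$ and $F\ge3$. Near a generic triple collision, $J$ is a nonvanishing multiple of $(x_1-x_2)(x_1-x_3)(x_2-x_3)$. On $\{x_1=x_2\}$, the ratio $\|\operatorname{adj}A\|/|\nabla J|$ is then at least a constant times $1/|x_1-x_3|$, so $R_F=\infty$.

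## 5 INTERPRETING THE CAUCHY KERNEL

### 5.1 DEPENDENCE ON THE FEATURES

Eq. 8 is a norm of $\phi(y)$, as shown in Appendix B.2. So is $\sqrt{v(y)}$. Their ratio is therefore bounded above and below, uniformly in $y$. HV's interpretation, that points with atypical features are smoothed more, remains valid. The two norms have different origins, however: $v$ comes from the feature covariance, while $b$ comes from the configurations of inputs on which interpolation fails.

### 5.2 EXAMPLE: AFFINE FEATURES

Take $p_0=\mathcal N(\mu,\Sigma)$ and affine features, so that $F=D+1$ and the optimal score is exact. Put $\tilde y=\Sigma^{-1/2}(y-\mu)$. Then

$$b(y)=\frac{\Gamma(F+\frac12)}{F!}\;\mathbb E\big|\tilde y-z/\sqrt F\big|. \tag{9}$$

To prove this, whiten the inputs, and let $\bar x$ and $\Omega$ be their mean and scatter matrix. Given the inputs, $W_{F,0}\phi(y)$ is centered and isotropic normal, with variance $1/F+(\tilde y-\bar x)^T\Omega^{-1}(\tilde y-\bar x)$. The matrix $\Omega$ is Wishart with $D$ degrees of freedom and is independent of $\bar x$. The quadratic form therefore has the law of $|\tilde y-\bar x|^2/\chi_1^2$. Since $\mathbb Ee^{-a^2/(2\chi^2_1)}=e^{-|a|}$,

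$$\mathbb Ee^{ih\,u\cdot W_{F,0}\phi(y)}=e^{-h^2|u|^2/(2F)}\,\mathbb Ee^{-h|u||\tilde y-\bar x|}\qquad(h>0).$$

Differentiating at $h=0^+$ and comparing with Lemma 5(b) and Eq. 15 below gives Eq. 9.

### 5.3 EXAMPLE: FINITE TRAINING SETS

On a raw training set, a time step can draw the same example twice. Two inputs then lie within about $\sigma_t$ of each other, which amplifies the jumps by $1/\sigma_t$. This exactly offsets the effect of increasing $c$.

**Proposition 4 (On a finite training set, the noise survives $c\to\infty$)** *Let $D\ge2$ and $\lambda=\lambda_*$, and let $x_0$ be uniform on $M$ examples. Suppose that, for some examples $\mu_1,\dots,\mu_{F-1}$, the function $f(x)=\det(\phi(\mu_1),\dots,\phi(\mu_{F-1}),\phi(x))$ has $\nabla f(\mu_1)\ne0$. Then for every $x$ and every unit vector $u\perp\nabla f(\mu_1)$,*

$$\liminf_{c\to\infty}\mathcal N_c\big(u\phi(x)^T\big)\ge\frac{|f(x)|}{2FM^F|\nabla f(\mu_1)|}.$$

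See Appendix B.3 for the proof. For affine features, the hypothesis asks only for $D$ affinely independent examples.

## 6 DISCUSSION AND CONCLUSION

We have determined how DSM noise perturbs the sampler when times are learned independently, without a Gaussian approximation. For smooth data, $N\Delta t$ sets the width of the kernel and $N\Delta t^2$ sets its shape. The Gaussian description requires that even the final step be well sampled. When $N\Delta t^2$ is small, the kernel is produced by the steps at the interpolation threshold, whose fits have no moments to expand in.

Our results have several limits. (i) The fits are unregularized and separate across times, and $F$ is fixed. If finitely many weights are shared across all times under $\lambda_*$, the law of large numbers makes them converge, and no noise survives. (ii) For raw data we obtain the limiting SDE and a lower bound on its noise, but not the large-$c$ kernel. (iii) Proposition 3(b) covers almost every feature set, but does not certify a particular one. (iv) We make no claim that this mechanism explains generalization in large neural networks.

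## A THE LAW OF A SINGLE FIT

Constants $C$ may depend on the data, features, schedule and starting point. They may depend on $c$ only where $c$ is fixed. For smooth data, put $\ell=1$ and allow $t\in[0,T]$. For raw data, put $\ell=\sigma_t$ and allow $t\in(0,T]$.

### A.1 THE CHARACTERISTIC FUNCTION NEAR ZERO

The idea of reading tails off a neighborhood of the singular set is familiar from condition number theory (Demmel, 1988).

**Lemma 5 (Only threshold fits have a Cauchy part)**

*(a) $\big|\mathbb Ee^{i\langle U,W_{n,t}\rangle}-1\big|\le Cn\,\ell^{-2\min(n,F+1)}|U|$.*

*(b) As $h\downarrow0$ and $t'\to t$ jointly,*

$$h^{-1}\big(\mathbb Ee^{ih\langle U,W_{n,t'}\rangle}-1\big)\to i\langle U,B_{n,t}\rangle-1_{n=F}\|U\|_t.$$

*For smooth data and naive labels, (a) holds for $W_{n,t}/\sigma_t$.*

*Proof.* Let $\Sigma_t=\alpha_t^2\Sigma+\sigma_t^2I$. Gaussian conditioning gives

$$\epsilon_i=\sigma_t\Sigma_t^{-1}(x_i-\alpha_t\mu_i)+(I-\sigma_t^2\Sigma_t^{-1})^{1/2}z_i,$$

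with $z_i$ standard normal and independent of $(\mu_i,x_i)$. Condition on all the $(\mu_i,z_i)$. The inputs then have a Gaussian density $\omega$, and $L$ is an affine function of $\mathbf x$.

Put $\bar\omega=\prod_i\mathcal N(x_i;\mu_i,C_0^2\ell^2I)$ with $C_0$ large, so that $\mathbb E\bar\omega=w_{C_0\ell}^{\otimes n}$. Since $|\alpha_t\mu_i-\mu_i|\le C\ell$, for fixed $n$ and $q$ we have

$$(1+|\mathbf x|)^q\,(\omega+\ell|\nabla\omega|)\,(1+|L|+\ell|\nabla L|)\le C(1+|\mathbf z|)\,\bar\omega. \tag{10}$$

Both $\omega$ and $L$ are continuous in time, and one envelope $\bar\omega$ serves for all $t'$ near $t$. For smooth data, $\nabla\log p_t$ has linear growth and a bounded gradient, uniformly in $t$. So Eq. 10 also holds for the naive labels divided by $\sigma_t$, and the proof of (a) applies to them.

*Case $n\ne F$.* Let $A'$ consist of the first $n'=\min(n,F+1)$ rows of $A$. Then $|W_{n,t}|\le\|A'^+\|\sum_i|L_i|$, so $\mathbb E|W_{n,t}|\le CnR_{n'}(C_0\ell)$. This gives (a), and dominated convergence gives (b).

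*Case $n=F$.* Write $\langle U,W\rangle=f/J$, with $f=\langle U,(\operatorname{adj}(A)L)^T\rangle$. We use $\lesssim$ for inequality up to a factor $C|U|(1+|\mathbf z|)$. Choose a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $\chi_s=\chi(|\nabla J|/|s|^{1/8})$ for $0<|s|\le1$, and $\chi_s=0$ for $|s|>1$. Define

$$G_s=\chi_s\,\omega\,\frac{e^{ihf/s}-1}{h},\qquad I_s(r)=\int_{J=r}G_s\,d\nu.$$

By the coarea formula, $h^{-1}\int(e^{ihf/J}-1)\,\omega\,d\mathbf x$ equals

$$\int(1-\chi_{J})\frac{e^{ihf/J}-1}{h}\,\omega\,d\mathbf x+\int_{-1}^1\big[I_s(s)-I_s(0)\big]ds+\int_{-1}^1I_s(0)\,ds. \tag{11}$$

The first integrand is supported on $\mathcal B\cup\{|J|>1\}$ and is $\lesssim\|A^{-1}\|\bar\omega$. On $\{|J|>1\}$, the norm $\|A^{-1}\|$ grows at most polynomially. After averaging over the conditioning, this term is at most $C|U|(1+R_F(C_0\ell))$.

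For the second term, let $0<u\le1$. Apply the divergence theorem to $\chi(2|\nabla J|/u)\,\bar\omega\,\nabla J/|\nabla J|^2$ on $\{J<r\}$. Gaussian decay removes the boundary at infinity, and $\nabla^2J$ grows at most polynomially. We obtain, for every $r$,

$$\int_{J=r,\ |\nabla J|\ge u}\bar\omega\,d\nu\le C\ell^{-1}u^{-2}. \tag{12}$$

Now take $u=|s|^{1/8}$. Eq. 10 gives, uniformly in $h$,

$$\big|\operatorname{div}\big(G_s\nabla J/|\nabla J|^2\big)\big|\lesssim\ell^{-1}|s|^{-1}u^{-2}\,\bar\omega\,1_{|\nabla J|\ge u}.$$

Integrate this over the region where $J$ lies between $0$ and $s$. The divergence theorem, the coarea formula and Eq. 12 yield

$$|I_s(s)-I_s(0)|\lesssim\ell^{-2}u^{-4}=\ell^{-2}|s|^{-1/2},$$

which is integrable in $s$. By dominated convergence, the first two terms of Eq. 11 therefore tend to $i$ times a real linear function of $U$.

In the third term, Eq. 12 justifies exchanging the integrals. The sine part cancels because $\chi_s$ is even in $s$, leaving

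$$-\int_{\mathcal S}\omega\int_{-1}^1\chi_s\,\frac{1-\cos(hf/s)}{h}\,ds\,d\nu.$$

We have $\int_{\mathbb R}(1-\cos(hf/s))\,ds=\pi h|f|$. At each point of $\mathcal S$, also $\chi_s=1$ for small $|s|$. So the inner integral is at most $\pi|f|$ and converges to it. After averaging, the third term is bounded by $C|U|R_F(C_0\ell)$ and tends to $-\|U\|_t$.

The three limits give (b). The three bounds and regularity give (a). ∎

The joint limit in (b) also shows that $\|U\|_t$ is continuous in $t$.

### A.2 WELL-SAMPLED TIME STEPS

**Lemma 6 (Large-sample behavior)** *For smooth data and $n\ge n_0:=12(F+1)$, uniformly in $t$,*

$$|\mathbb EW_{n,t}-W_*(t)|+\mathbb E|W_{n,t}-W_*(t)|^2\le C/n.$$

*For naive labels, this holds with both matrices divided by $\sigma_t$. For DSM labels, $\sqrt n\,(W_{n,t}-W_*(t))\phi(y)\Rightarrow\mathcal N(0,v(y)I)$ as $n\to\infty$ and $t\to0$.*

*Proof.* Let $\hat K=A^TA/n$. Take $q=\lfloor n/(F+1)\rfloor\ge12$ disjoint blocks $A_j$ of $F+1$ rows. The arithmetic-geometric mean inequality gives $\lambda_{\min}(\hat K)\ge(q/n)\prod_j\|A_j^+\|^{-2/q}$. By independence, Jensen's inequality and regularity,

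$$\mathbb E\|\hat K^{-1}\|^6\le C\big(\mathbb E\|A_1^+\|\big)^{12}\le C.$$

Let $\bar r$ be the average of the centered matrices $(L_i-W_*\phi(x_i))\phi(x_i)^T$. Then

$$W_{n,t}-W_*=\bar rK_t^{-1}+\bar rK_t^{-1}(K_t-\hat K)\hat K^{-1}.$$

Both $\bar r$ and $K_t-\hat K$ have $L^6$ norm $O(n^{-1/2})$. By Hölder's inequality, the last term has $L^2$ norm $O(1/n)$. This proves the bounds, for either kind of label. For DSM labels, the covariance of the summands tends to $I\otimes K_0$ as $t\to0$, and Lyapunov's central limit theorem finishes the proof. ∎

### A.3 SUMS OF FITS

**Lemma 7 (Maximal inequality)** *Let $\xi_k$ be independent random $D\times F$ matrices. Let $H_k$ be vectors with $|H_k|\le1$, each determined by the preceding matrices. Then*

$$\mathbb P\Big(\max_j\Big|\sum_{k\le j}\xi_kH_k\Big|>r\Big)\le C\sum_k\sup_{|U|\le1/r}\big|\mathbb Ee^{i\langle U,\xi_k\rangle}-1\big|.$$

*Proof.* This is the standard truncation argument. Scale to $r=1$ and treat each matrix entry $\xi$ separately. We have

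$$\mathbb E\min(\xi^2,1)\le C\int_0^1\mathbb E(1-\cos u\xi)\,du,\qquad |\mathbb E\,\xi1_{|\xi|\le1}|\le|\mathbb E\sin\xi|+\mathbb E\min(\xi^2,1).$$

Apply a union bound to the events $|\xi|>1$, Markov's inequality to the sum of the truncated means, and Doob's inequality to the centered truncated sum. ∎

## B THE EFFECTIVE SDE

### B.1 PROOF OF THEOREM 1

We use the following stability theorem (Kurtz & Protter, 1991; Jacod & Shiryaev, 2003, Theorem IX.6.9). Suppose that semimartingales $Y^j$ converge in law to $Y$. Suppose also that, for each $\tau$, the integrals $\int_0^\tau H\,dY^j$ are tight, uniformly over $j$ and simple predictable $|H|\le1$. Then, for globally Lipschitz $G$ and a fixed initial value, the solutions of $dX=G(X_-)\,dY^j$ converge in law to the solution driven by $Y$.

Let $\Xi^\Delta$ be the step process that accumulates the $h_kW_k$ in sampling order. For raw data, $m_k\le C\sigma_{t_k}^2$. So for both kinds of data, $P_n(m_k)\ell^{-2\min(n,F+1)}\le C^n/n!$. Averaging Lemma 5(a) over $n_k$ gives

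$$\big|\mathbb Ee^{ih_k\langle U,W_k\rangle}-1\big|\le Ch_k|U|. \tag{13}$$

Moreover, $\rho_t\le Ct^{-1/2}$, so $\max_kh_k\to0$ and $\sum_kh_k\le C$. The log-characteristic function of an increment of $\Xi^\Delta$ is therefore $\sum(\mathbb Ee^{ih_k\langle U,W_k\rangle}-1)+o(1)$. Lemma 5(b) and dominated convergence, in $n$ and in $t$, identify its limit as in Eq. 7. By independence, all finite-dimensional laws converge.

By Lemma 7 and Eq. 13, an increment over a time interval of length $\delta$ exceeds $r$ with probability at most $C\sqrt{\delta+\Delta t}/r$. Independence of increments extends this to intervals that start at stopping times. Aldous' criterion (1978) gives tightness, so $\Xi^\Delta\Rightarrow\Xi$. Lemma 7 also gives the required tightness of integrals.

Eq. 3 is exactly Eq. 6 driven by $\Xi^\Delta$ and by the Riemann sums of $\beta$. The stability theorem applies, since $\phi$ is Lipschitz. The limit has no fixed jump times, so the terminal values converge too. ∎

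### B.2 PROOF OF COROLLARY 1.1

We first show that, for each nonzero $a\in\mathbb R^F$, the vector $\operatorname{adj}(A)^Ta$ is nonzero on a nonempty open subset of $\mathcal S$. Choose a coordinate $j$ with $\partial_j\phi\not\equiv0$, and consider

$$\det\big(\phi(x_1),\dots,\phi(x_{F-1}),\partial_j\phi(x_1)\big),\qquad \det\big(\phi(x_1),\dots,\phi(x_{F-1}),a\big).$$

The vectors $\phi(x)$ span $\mathbb R^F$. Also, since $\phi_1=1$, the vectors $\phi(x)$ and $\partial_j\phi(x)$ are independent wherever the latter is nonzero. So neither determinant vanishes identically, and by analyticity both are nonzero at some common point. Setting $x_F=x_1$ gives a point of $\mathcal S$ at which the last entry of $\operatorname{adj}(A)^Ta$ is nonzero, as claimed. In particular, Eq. 8 is a norm of $\phi(y)$.

Choose a unit vector $u$ with $u\cdot x_0$ nonconstant. For $t>0$, given the inputs, the variables $u\cdot L_i$ are independent and nonconstant. Hence $\min_{|a|=1}\|ua^T\|_t>0$.

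A Cauchy law of scale $b$ has Lévy density $b/(\pi s^2)$. Thus $u\cdot X$ makes jumps of magnitude greater than $r$ at rate

$$\frac2{\pi r}\,\rho_t\,P_F\big(c\lambda(t)\big)\,\|u\phi(X)^T\|_t.$$

Since $|\phi|\ge1$, this rate has a positive deterministic lower bound at each time. For any $t_0>0$, such a jump occurs during $0<t<t_0$ with probability at least $1-e^{-\kappa/r}$, where $\kappa>0$ does not depend on $r$. On that event, $|X|$ reaches $r/2$ in this window.

Let $r\ge2$, and restart the process at the first such time in the window, when its norm is $R\ge r/2$. Until it has moved by $R/2$, we have $|X|+|\phi(X)|\le CR$. Lemma 7 applies to Riemann sums against $\Xi$ by Eq. 7, and hence to their limits. It bounds the probability of moving by $R/2$ in the remaining time by $C\sqrt{t_0}$, which is at most $1/2$ for small $t_0$. Therefore $\mathbb P(|X_T|\ge r/4)\ge\frac12(1-e^{-\kappa/r})$. ∎

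### B.3 PROOFS OF COROLLARY 1.2 AND PROPOSITION 4

For smooth data, $\|U\|_t$ is bounded and continuous, and $\rho_t\sim g_0/(2\sqrt t)$. If $\lambda(0)>0$, then $P_F(c\lambda(t))$ is exponentially small, uniformly in $t$. Otherwise, substitute $m=c\lambda_0t^r$ and use dominated convergence. This proves Corollary 1.2.

For Proposition 4, keep in Eq. 5 only the event that the examples drawn are $\mu_1,\dots,\mu_{F-1},\mu_1$. It has probability $M^{-F}$. Use the $\epsilon_i$ as coordinates. As $t\to0$,

$$J/\sigma_t\to\nabla f(\mu_1)\cdot(\epsilon_F-\epsilon_1)\ \text{ in }C^1_{\rm loc},\qquad \operatorname{adj}(A)^T\phi(x)\to f(x)\,(-1,0,\dots,0,1)^T.$$

The limiting linear form has density $1/(2\sqrt\pi\,|\nabla f(\mu_1)|)$ at zero. It is independent of $u\cdot(\epsilon_F-\epsilon_1)$, whose mean absolute value is $2/\sqrt\pi$. Passing to the limit on compact sets gives

$$\liminf_{t\to0}\sigma_t\|u\phi(x)^T\|_t\ge M^{-F}|f(x)|/|\nabla f(\mu_1)|.$$

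Finally, as $c\to\infty$, the measure $(\rho_t/\sigma_t)P_F(c\lambda_*(t))\,dt$ concentrates at $t=0$. Its mass tends to $\frac12\int_0^\infty P_F(m)\,dm/m=1/(2F)$. ∎

## C THE KERNEL

We prove Theorem 2 and Corollary 2.1. Put $a_k=h_k/\eta$ and $\xi_k=a_k(W_k-W_*(t_k))$. The ratios $a_k/\sqrt{\gamma/k}$ and $m_k/(\gamma k)$ are bounded above and below, and tend to $1$ uniformly as $t_k\to0$.

### C.1 ONLY SMALL TIMES CONTRIBUTE

Apply Lemma 5(a) when $n_k<n_0$, and Lemma 6 otherwise. For a Poisson variable $n$ with mean $m$,

$$\mathbb E(1+n)^{-1}\le C/(1+m),\qquad \mathbb E[n^{-1}1_{n\ge n_0}]\le C\min(m,1/m).$$

It follows that

$$\big|\mathbb Ee^{i\langle U,\xi_k\rangle}-1\big|\le C(|U|+|U|^2)\,\delta_k,\qquad \delta_k=\frac{\sqrt{\gamma/k}}{1+\gamma k}+\min(\gamma^2,k^{-2}). \tag{14}$$

For $\kappa\ge1$, let $k_\kappa=\lceil\kappa\max(1,1/\gamma)\rceil$. Comparison with $\int m^{-1/2}(1+m)^{-1}dm$ gives, for every $\gamma$,

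$$\sum_k\delta_k\le C,\qquad\sum_{k>k_\kappa}\delta_k\le C\kappa^{-1/2}.$$

Also, $t_{k_\kappa}\le C\kappa\max(\Delta t,1/c)\to0$ for fixed $\kappa$.

### C.2 LINEARIZING THE SAMPLER

Let $y_k$ be the iterates with optimal weights. They are bounded, because $W_*(t)/\sigma_t$ is bounded. The errors $e_k=(x_k-y_k)/\eta$ satisfy

$$e_{k-1}=e_k+\Delta t\,r_k+\xi_k\phi(x_k),\qquad|r_k|\le C|e_k|.$$

Put $H_k=\phi(x_k)$ if $|x_j-y_j|\le1$ for all $j\ge k$, and $H_k=0$ otherwise. Let $S_j=\max_{i>j}|\sum_{k\ge i}\xi_kH_k|$. Lemma 7, applied in sampling order, gives

$$\mathbb P(S_j>r)\le C(r^{-1}+r^{-2})\sum_{k>j}\delta_k.$$

Gronwall's inequality gives $|e_j|\le CS_j$, up to and including the first step at which $|x_j-y_j|>1$. Since $S_0$ is tight and $\eta\to0$, with probability tending to one there is no such step. In that case,

$$e_0=e_{k_\kappa}+\Delta t\sum_{k\le k_\kappa}r_k+\sum_{k\le k_\kappa}\xi_kH_k.$$

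The first term is at most $CS_{k_\kappa}$, which tends to zero in probability as $\kappa\to\infty$, uniformly in the other parameters. The second is at most $Ct_{k_\kappa}S_0$, which tends to zero for fixed $\kappa$.

In the third term, $\max_{k\le k_\kappa}|H_k-\phi(y)|\to0$ in probability. Apply Lemma 7 to the vectors $(H_k-\phi(y))1_{|H_k-\phi(y)|\le\delta}/\delta$, and then let $\delta\to0$. This shows that $H_k$ may be replaced by $\phi(y)$.

It therefore suffices to find the limit of $\sum_{k\le k_\kappa}\xi_k\phi(y)$ for fixed $\kappa$, and then to let $\kappa\to\infty$.

### C.3 THE THREE REGIMES

*(i)* Here $k_\kappa$ stays bounded, and $n_k/m_k\to1$ in probability. So $a_k/\sqrt{n_k}\to1/k$. By Lemma 6, the summands converge to independent normal vectors with covariances $v(y)I/k^2$. Finally, $\sum_kk^{-2}=\pi^2/6$.

*(ii)* Again $k_\kappa$ stays bounded. At $t=0$, the labels are independent of the inputs and $W_*(0)=0$. The pseudoinverse is continuous at full-rank matrices, so $\xi_k\Rightarrow\sqrt{\gamma_\infty/k}\,\widetilde W_k$. Eq. 14 passes to the limit, and Lemma 7 shows that the series converges.

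*(iii)* Now $\max_ka_k\to0$, and $\sum_{k\le k_\kappa}a_k\le C\sqrt\kappa$. At $t=0$, the labels are symmetric and independent of the inputs, so $B_{n,0}=0$ for every $n$. Use Lemma 5(b) at $t=0$, with (a) dominating the Poisson average. Uniformly in $k\le k_\kappa$,

$$\mathbb Ee^{i\langle U,\xi_k\rangle}-1=-a_k\big(P_F(m_k)\|U\|_0+o(1)\big).$$

Summing over $k$ gives a Riemann sum with mesh $\gamma$. Hence the log-characteristic function of $\sum_{k\le k_\kappa}\xi_k$ tends to $-\|U\|_0\int_0^\kappa m^{-1/2}P_F(m)\,dm$. As $\kappa\to\infty$, the integral tends to $\Gamma(F+\frac12)/F!$. Averaging the Gaussian labels in Eq. 5 gives

$$\|u\phi(y)^T\|_0=\sqrt{2\pi}\,|u|\int_{\mathcal S}\big|\operatorname{adj}(A)^T\phi(y)\big|\,p_0^{\otimes F}\,d\nu. \tag{15}$$

This proves (iii). The bandwidth is finite by regularity, and positive by Appendix B.2.

For the last sentence of Theorem 2, use Theorem 1 to choose $\Delta t\le c^{-2}$ so small that the laws of $(\hat x-\hat y)/\eta$ and $(X_T-y)/\eta$ are within Prokhorov distance $1/c$. Then apply (iii). ∎

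*Proof of Corollary 2.1.* With naive labels, Lemmas 5 and 6 give Eq. 14 with $\sigma_{t_k}\delta_k$ in place of $\delta_k$. We have $\sum_k\sigma_{t_k}\delta_k\le C\sqrt{t_{k_\kappa}}+C\kappa^{-1/2}$ for every $\kappa$, so this sum tends to zero. Hence $S_0$ and $e_0$ tend to zero in probability. If instead the threshold fits are replaced by zero, the proof of (iii) applies with the term $P_F(m_k)\|U\|_0$ removed. ∎

## D REGULARITY OF AFFINE AND GENERIC FEATURES

We prove Proposition 3. Fix $\ell_0$, let $\ell\le\ell_0$ and $n\le F+1$, and allow constants to depend on $\ell_0$. The case $n=1$ is trivial, since then $\|A^+\|\le1$.

### D.1 GAUSSIAN COLUMNS

In both parts we arrange that, after conditioning, the nonconstant columns of $A$ are independent Gaussian vectors. Their common covariance will be at least $(C\Lambda)^{-2}I$, for some $\Lambda$ that is bounded below.

In (a), draw $x_i=\mu_i+\ell z_i$, condition on the $\mu_i$, and take $\Lambda=1/\ell$.

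In (b), let the $\theta_j$ be independent standard normal vectors, and condition on $\mathbf x\sim w_\ell^{\otimes n}$. Writing $x^a$ for the coordinates of $x$, put

$$|x|_\pi=\max_a\operatorname{dist}(x^a,\pi\mathbb Z),\qquad\Lambda=\sum_i\prod_{k\ne i}|x_i-x_k|_\pi^{-1}.$$

Fix $i$, and let the coordinate $a_k$ attain $|x_i-x_k|_\pi$. The trigonometric polynomial

$$Q_i(x)=\prod_{k\ne i}\frac{\sin(x^{a_k}-x_k^{a_k})}{\sin(x_i^{a_k}-x_k^{a_k})}$$

satisfies $Q_i(x_k)=\delta_{ik}$, and its coefficient vector in $\psi$ has norm at most $C\Lambda$. By Cauchy–Schwarz, $|\sum_kb_k\psi(x_k)|\ge|b_i|/(C\Lambda)$ for all $b\in\mathbb R^n$. This is the covariance bound. It also shows that the perturbed features are almost surely linearly independent.

When $n=F$, the function $\sin(x^1-x_i^1)Q_i(x)$ also lies in the span of $\psi$. It vanishes at every input, and its first partial derivative at $x_i$ is $1$. By the same argument, given column $j$ of $A$, the derivative $\partial_1(\theta_j\cdot\psi)(x_i)$ is Gaussian with standard deviation at least $1/(C\Lambda)$.

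Finally, $\mathbb P(|x-x_k|_\pi<r)\le C(r/\ell)^2$, uniformly in $x$. This is where $D\ge2$ is used. Conditioning on $x_i$ in each product gives

$$\mathbb E\Lambda^{3/2}\le C\ell^{-3(n-1)/2}. \tag{16}$$

For $n\ge2$, Eq. 16 holds in case (a) as well.

### D.2 REMOVING THE CONSTANT COLUMN

Let $\tilde A$ be the $(n-1)\times(F-1)$ matrix of the nonconstant columns, projected onto $\mathbf 1^\perp$. An orthogonal transformation makes $A$ block triangular, with diagonal blocks $\sqrt n$ and $\tilde A$. Hence

$$\|A^+\|\le C(1+\|A\|)(1+\|\tilde A^+\|).$$

For $n=F$, multiply by $|J|=\sqrt F\,|\det\tilde A|$ and let $J\to0$. This gives $\|\operatorname{adj}A\|\le C(1+\|A\|)\|\operatorname{adj}\tilde A\|$ on $\mathcal S$.

For fixed features, $\|A\|\le C(1+|\mathbf x|)$, and this factor is absorbed by doubling $\ell$. So it suffices to bound the quantities $\tilde R_n(\ell)$ defined like $R_n(\ell)$, with $\tilde A$ in the integrands.

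### D.3 BOUNDING THE INTEGRALS

We use the distance-to-span method (Sankar et al., 2006; Tao & Vu, 2010). Whitening the columns gives $\|\tilde A^+\|\le C\Lambda\|G^+\|$, where $G$ has independent Gaussian entries of unit variance and arbitrary means. If $G$ is tall or square, then $\|G^+\|^2$ is at most the sum of the inverse squared distances from each column to the span of the others. If $G$ is wide, use rows. Each distance is conditionally the norm of a shifted standard normal vector in dimension $|n-F|+1$. Under the conditioning of Appendix D.1, we therefore have

$$\mathbb E\|\tilde A^+\|\le C\Lambda\quad(n\ne F),\qquad\mathbb P(\|\tilde A^{-1}\|>r)\le C\Lambda/r\quad(n=F). \tag{17}$$

*The surface term.* Use $J$ as a transverse coordinate near compact subsets of $\mathcal S$. For fixed features, this gives

$$2\sqrt F\int_{\mathcal S}\|\operatorname{adj}\tilde A\|\,w_\ell^{\otimes F}d\nu\le\liminf_{r\to\infty}\ r\int1_{\|\tilde A^{-1}\|>r}\;w_\ell^{\otimes F}d\mathbf x.$$

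By Fatou's lemma and Eq. 17, the expectation of the right side is at most $C\,\mathbb E\Lambda$.

*The term on $\mathcal B$.* For $j\ge2$, let $\zeta_j$ be the distance from column $j$ of $A$ to the span of the other columns, and let $V_j$ be the volume they span. Then $|J|=V_j\zeta_j$ and $\|\tilde A^{-1}\|\le\sum_j1/\zeta_j$. Moreover, $V_j$ is the norm of the cofactor vector of column $j$.

In (a), these cofactors are entries of $\nabla J$, so $|\nabla J|\ge V_j$. In (b), choose $i$ such that the $(i,j)$ cofactor has magnitude at least $V_j/\sqrt F$. Given $A$ and the other $\theta_{j'}$, the derivative $\partial J/\partial x_i^1$ is Gaussian with standard deviation at least $V_j/(C\Lambda)$. In both cases, for $0<\delta\le1$,

$$\mathbb P(\mathcal B\mid A)\le C\big(\Lambda|J|^{1/8}/V_j\big)^\delta.$$

Given the other columns, $\mathbb E\zeta_j^{-q}\le C_q\Lambda^q$ for $0<q<1$. The volume $V_j$ is $\sqrt F$ times a product of $F-2$ successive distances, each of which obeys the same conditional bound. Taking $\delta=1/(2F)$, we obtain

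$$\mathbb E\big[1_{\mathcal B}/\zeta_j\big]\le C\Lambda^\delta\,\mathbb E\big[V_j^{-7\delta/8}\zeta_j^{-1+\delta/8}\big]\le C\Lambda^{1+F\delta}=C\Lambda^{3/2}.$$

Combining these bounds with Eq. 16 gives $\mathbb E\tilde R_n(\ell)\le C\ell^{-3(n-1)/2}$, where the remaining expectation is over the $\theta_j$. In (a) the features are deterministic, so this proves regularity.

In (b), the sum of $\ell^{2n}\tilde R_n(\ell)$ over $\ell=2^{-k}\ell_0$, $k\ge0$, has finite expectation, so it is almost surely finite. Intermediate values are covered by $w_{\ell'}\le2^Dw_\ell$ for $\ell/2\le\ell'\le\ell$. Letting $\ell_0$ range over the positive integers completes the proof. ∎
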